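# RUIN PENALTIES AND SPURIOUS LIMITS OF A MARKOV CHAIN SCHEME FOR PORTFOLIO SELECTION WITH TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budhiraja and Ross proved convergence of a Markov chain scheme for optimal consumption with one stock and proportional transaction costs. Their chain may go bankrupt at no charge, and their utility must be finite at zero. We determine how far these two features can be relaxed when the utility is concave and nondecreasing. Let ruin cost $K_h\to\infty$ at mesh size $h$, and remove the truncations after letting $h\to0$. The scheme then converges at all strictly solvent states if and only if $h\log K_h\to0$. This covers logarithmic and negative power utilities. Larger penalties lead, along subsequences, to control problems in explicit smaller regions, bounded by a level curve of relative entropy or by a floor on the bank account. In particular, for utilities finite at zero, requiring the chain to remain solvent yields the problem without borrowing or short sales. The condition $h\log K_h\to0$ remains necessary for every locally consistent chain on the square grid with jumps of order $h$, provided the selling cost is irrational. For a logarithmic investor with Merton proportion below one, the exact condition for convergence on the open positive quadrant is instead $h\log^*K_h\to0$, where $\log^*$ is the iterated logarithm.

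**Key words.** singular control, state constraints, Markov chain approximation, transaction costs, large deviations, penalization

**AMS subject classifications.** 93E20, 65C40, 60F10, 91G10

## 1. Introduction

A numerical method for a control problem with state constraints must say what happens when the discrete state reaches the boundary. One can forbid this event, penalize it, or simply stop the process. The choice matters because an approximating Markov chain is noisier than the system it approximates, so that the chain may be unable to avoid a boundary which the true system avoids with certainty.

We study this choice for the consumption and investment problem of Davis and Norman [4] and Shreve and Soner [20]. An investor holds $x$ in a bank account and $y$ in a stock, and pays proportional costs $\lambda$ on purchases and $\mu$ on sales. She maximizes $\mathbb E\int_0^\infty e^{-\beta t}f(C(t))\,dt$, where $C$ is her consumption rate, while keeping her position in the solvency cone $\mathbb S$.

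Budhiraja and Ross [1], building on Kushner and Martins [16] and Kushner and Dupuis [15], approximate this problem by a chain on a grid of mesh $h$, stopped without charge near $\partial\mathbb S$. They prove convergence when $f\ge0$ is continuous, $f(0)=0$, and the value function is finite and continuous. Their argument replaces the state constraint by an exit time, and they point out that logarithmic utility is not covered. Neither is any utility with constant relative risk aversion above one. Two questions arise. Can the constraint be imposed on the chain itself? What should ruin cost when $f(0)=-\infty$?

We answer both for concave nondecreasing $f$. Charge $K_h\to\infty$ at ruin, with $K_h=\infty$ representing the exact constraint. Our main result (Theorem 5.6) shows that the limit is governed by two numbers,
$$a=\lim h\log K_h,\qquad m=\lim h\,d(K_h),$$
which always exist in $[0,\infty]$ along subsequences. Here $d(K)$ counts the iterations of a concave conjugate of $f$ needed to reduce $K$ to a fixed size. These numbers determine a closed set $G\subset\mathbb S$:

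| Penalty | Region $G$ |
|---|---|
| $a=0$ | the cone $\mathbb S$ |
| $0<a<\infty$ | the nonconvex set $\{I\ge a\}$, with $I$ the relative entropy in (5) |
| $a=\infty,\ m=0$ | the quadrant $[0,\infty)^2$ |
| $m>0$ | $[m,\infty)\times[0,\infty)$, which is empty if $m=\infty$ |

Outside $G$ the computed values tend to $-\infty$. In the interior of $G$ they converge, once the truncations are removed, to the value of the problem constrained to $G$. We make no claim on $\partial G$.

Thus the scheme extends to utilities unbounded below on all of $\mathbb S^o$ exactly when the penalty is subexponential in $1/h$. Moreover, some ruin must be allowed even for the utilities of [1]. In an example with $f(c)=2\sqrt c$, forbidding ruin produces an error equivalent to at least a quarter of the investor's wealth as the costs tend to zero. Theorem 4.3 shows that, for irrational $\mu$, no locally consistent chain with jumps of order $h$ on the same grid tolerates a larger penalty throughout $\mathbb S^o$.

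Several related ideas are known. A prescribed value at bankruptcy appears in Karatzas, Lehoczky, Sethi, and Shreve [11]. Trading a lognormal stock at discrete dates rules out leverage (see Rogers [19]), because returns between dates are unbounded. Our chain has jumps of order $h$ and may trade at every step, and the obstruction comes from rounding trades to the grid. Kreps and Schachermayer [14] show that rare events can destroy convergence of optimal utilities in frictionless random walk markets. Kim, Jang, and Kim [13] bound the leakage of a numerical chain across a penalized constraint in deterministic control. Irrational directions as an obstacle to monotone schemes go back to Motzkin and Wasow [18]. We know of no earlier convergence theorem for the scheme of [1] with $f(0)=-\infty$, nor of an earlier description of the thresholds and regions above.

There are two main difficulties. The first is to bound the probability of ruin from below for all policies, including those that postpone liquidation. We use the classical change of measure from large deviations [5], with a tilt that charges the entropy of every step to the decrease of one linear function. The second arises when the investor holds only cash. She can then make ruin as unlikely as she wishes by consuming little, at a large loss of utility. This tradeoff is repeated at each grid level and produces the count $d(K)$.

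Section 2 formulates the control problem, and section 3 describes the chain and the region $G$. The lower bounds are in section 4. Section 5 proves the convergence theorem, and section 6 applies it to power and logarithmic utilities. Two technical proofs are deferred to the appendix.

We write $z=(x,y)$, $e_1=(1,0)$, and $\mathbb R^2_+=[0,\infty)^2$. The interior of $G$ is $G^o$, and inequalities between vectors are componentwise. Constants in $O(\cdot)$ may depend on all fixed parameters, but not on $h$ or on the policy.

## 2. Consumption and portfolio selection in a prescribed region

Fix $b>r>0$, $\sigma,\beta,\lambda>0$, and $\mu\in(0,1)$. The purchase and sale directions are $v_1=(-(1+\lambda),1)$ and $v_2=(1-\mu,-1)$. The liquidation value and the solvency cone are
$$w(z)=\min\{x+(1+\lambda)y,\ x+(1-\mu)y\},\qquad \mathbb S=\{w\ge0\}.$$
We assume the following throughout.

**CONDITION 2.1.** *The function $f:(0,\infty)\to\mathbb R$ is concave and nondecreasing, and $f(0)=f(0+)\in[-\infty,\infty)$.*

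A control $U=(C,M,N)$ is given on a filtered probability space with a Brownian motion $W$. The process $C\ge0$ is progressively measurable and locally integrable. The processes $M,N\ge0$ are adapted, nondecreasing, and right continuous. The state $Z=(X,Y)$ solves
$$dZ=(rX-C,\ bY)\,dt+(0,\sigma Y)\,dW+v_1\,dM+v_2\,dN,\qquad Z(0-)=z.\tag{1}$$
Let $J(U)=\mathbb E\int_0^\infty e^{-\beta t}f(C(t))\,dt$, with $J(U)=-\infty$ if the negative part is not integrable. For a closed set $G\subset\mathbb S$ and $z\in G$, put
$$V_G(z)=\sup\{J(U): Z(t)\in G\text{ for all }t\ge0\text{ a.s.}\}.$$
The supremum also runs over probability spaces, and it may equal $+\infty$. The true value function is $V=V_{\mathbb S}$. Liquidating and consuming the interest shows that $V(z)\ge f(rw(z))/\beta>-\infty$ on $\mathbb S^o$.

## 3. A Markov decision problem with a ruin penalty

**The chain.** Fix an integer $\ell\ge2$ and a number $p\ge1$. Let $h\to0$ along a sequence of reciprocals of integers. Put $\mathbb S_\ell=\mathbb S\cap(-\infty,\ell]^2\subset[-\ell,\ell]^2$. The state space is $\mathbb S^h_\ell=\mathbb S_\ell\cap h\mathbb Z^2$, and the ruin set is
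$$\partial^h=\{z\in\mathbb S_\ell^h: x+(1+\lambda)y\le(1+\lambda)h\ \text{ or }\ x+(1-\mu)y\le h\}.$$
Off $\partial^h$ the controller chooses one of the steps of [1, (15)–(17)].

- A *purchase* moves by $(-h,h)$ with probability $1/(1+\lambda)$ and by $(-h,0)$ otherwise. It takes no time.
- A *sale* moves by $(h,-h)$ with probability $1-\mu$ and by $(0,-h)$ otherwise. It takes no time.
- A *diffusion step* with consumption rate $c\in[0,p]$ takes time $\Delta=h^2/(hr|x|+hp+hb|y|+\sigma^2y^2)$. It moves a distance $h$ right, left, up, or down with probabilities $\Delta$ times
$$\frac{rx^+}h,\qquad\frac{rx^-+c}h,\qquad\frac{by^+}h+\frac{\sigma^2y^2}{2h^2},\qquad\frac{by^-}h+\frac{\sigma^2y^2}{2h^2},\tag{2}$$
respectively, and otherwise stays put.

After each step a coordinate exceeding $\ell$ is reset to $\ell$. This is the reflection of [1].

Let $Z_n$ and $t_n$ be the state and the elapsed time after $n$ steps. Let $\tau^h$ be the time at which $\partial^h$ is reached, and let $C^h(t)$ be the consumption rate in force at time $t$. For a penalty $K_h\in[0,\infty]$, define
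$$V^h_{\ell,p}(z)=\sup\ \mathbb E\Big[\int_0^{\tau^h}e^{-\beta t}f(C^h(t))\,dt-K_he^{-\beta\tau^h}\Big],$$
where the supremum is over nonanticipating policies and $\infty\cdot0=0$. We usually write $V^h$. The problem of [1] has $K_h=0$. From now on $K_h\to\infty$, and $K_h$ does not depend on $\ell$ or $p$.

A trade never raises $x+y$, and it lowers $x+y$ by $h$ with probability bounded away from zero. Hence $t_n\to\infty$ a.s. unless ruin occurs. With $F=f(p)^+/\beta$ we have
$$-K_h-|f(1)|/\beta\le V^h\le F.\tag{3}$$
We use the dynamic programming principle for this finite-state problem at stopping times.

Let $L^c$ be the generator with jump rates (2), including the reflection. A diffusion step changes the expected sum of the running reward and the discounted value of a function $\phi$ by a positive multiple of
$$f(c)-\beta\phi+\kappa L^c\phi,\qquad \kappa=\frac{\beta\Delta}{e^{\beta\Delta}-1}.\tag{4}$$
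Since $\Delta\le h$, we have $\kappa\in[1/2,1]$ for small $h$. If $K_h<\infty$, then (4) is nonpositive off $\partial^h$ for $\phi=V^h$.

**The ruin exponent.** Let $H(s|q)=s\log\frac sq+(1-s)\log\frac{1-s}{1-q}$. For $z\in\mathbb S$ define
$$I(z)=\begin{cases}y\,H\big(-x/y\ \big|\ 1-\mu\big),&x<0,\\ x\,H\big(-y/x\ \big|\ 1/(1+\lambda)\big),&y<0,\\ \infty,&z\in\mathbb R_+^2.\end{cases}\tag{5}$$
We call the first two regions the *wings*. To treat them together, put $(u_1,u_2,q)=(x,y,1-\mu)$ in the first and $(u_1,u_2,q)=(y,x,1/(1+\lambda))$ in the second.

The *closing trade* is a sale in the first wing and a purchase in the second. It moves $(u_1,u_2)$ by $(h,-h)$ with probability $q$ and by $(0,-h)$ otherwise. The opposite trade moves $(u_1,u_2)$ by $(-h,h)$ or $(-h,0)$. The Legendre formula for $H$ gives
$$I(z)=\sup_{\vartheta\ge0}\{\vartheta u_1+\Lambda(\vartheta)u_2\},\qquad\Lambda(\vartheta)=-\log(1-q+qe^{-\vartheta})\in[0,q\vartheta].\tag{6}$$
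By convexity, $H(s|q)\le(1-s/q)H(0|q)$ for $s\le q$. Hence there is a constant $A_0=A_0(\lambda,\mu)$ such that
$$I\le A_0w\quad\text{on the wings.}\tag{7}$$

**The depth of a penalty.** For $K\ge0$ let
$$\Phi(K)=\inf_{0<c\le1}\{f(1)-f(c)+cK\}.$$
This function is concave and nondecreasing. It satisfies $0\le\Phi(K)\le K$ and $\Phi(K)=o(K)$, and its limit at infinity is $\Phi(\infty)=f(1)-f(0)$. Concavity gives
$$\Phi(tK)\ge t\Phi(K)\quad(0\le t\le1),\qquad\Phi(tK)\le t\Phi(K)\quad(t\ge1).\tag{8}$$
Fix $K_*\ge1$ such that $\Phi(K)\le K/2$ for $K\ge K_*$. With $\Phi^n$ denoting the $n$th iterate, define
$$d(K)=\inf\{n\ge0:\Phi^n(K)\le K_*\}.$$
Since $\Phi(K)=o(K)$, we have $d(K)=o(\log K)$. If $f(0)>-\infty$, then $d$ is bounded on $[0,\infty]$. Otherwise $d(\infty)=\infty$.

**CONDITION 3.1.** *As $h\to0$, $h\log K_h\to a\in[0,\infty]$ and $h\,d(K_h)\to m\in[0,\infty]$.*

Note that $m>0$ forces $a=\infty$ and $f(0)=-\infty$. Under Condition 3.1 we set
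$$G=\{z\in\mathbb S:I(z)\ge a\}\ \text{ if }m=0,\qquad G=[m,\infty)\times[0,\infty)\ \text{ if }m>0.\tag{9}$$
For $0<a<\infty$ this set contains the origin and some points of the wings, but by (7) it contains no point of the wings near the origin. It is therefore not convex.

**LEMMA 3.2.** *The set $G$ is closed and has the following properties.*

1. *$G+\mathbb R^2_+\subset G$. Hence $G+(0,\infty)^2\subset G^o$.*
2. *Full or partial liquidation of the stock position, along $v_2$ if $y>0$ and along $v_1$ if $y<0$, preserves $G$.*
3. *If $z$ and $z+tv_i$ lie in $G^o$ for some $t>0$, so does the segment between them.*

*Proof.* The function $I$ is upper semicontinuous, so $G$ is closed. Parts 1 and 2 are clear if $m>0$. If $m=0$ they follow from (6), because each linear function there is nondecreasing in $u_1$, in $u_2$, and along $(q,-1)$.

For part 3, it suffices by part 1 to prove the same statement for $G$. Take $i=1$, the other case being symmetric, and let $0<s<t$. If $z+sv_1$ has nonpositive second coordinate, it is a partial liquidation of $z$. Otherwise
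$$z+sv_1=[z+tv_1+(t-s)v_2]+(t-s)(\lambda+\mu)e_1,$$
and the point in brackets is a partial liquidation of $z+tv_1$. ∎

## 4. Lower bounds for the cost of ruin

We first show that no policy makes ruin much less likely than $e^{-I/h}$.

**PROPOSITION 4.1.** *Let $\mathbb S^h_\ell\ni z_h\to z\notin\mathbb R^2_+$. Then, with the infimum taken over all policies started at $z_h$,*
$$\liminf_{h\to0}\ h\log\inf\mathbb E\,e^{-\beta\tau^h}\ge-I(z).$$

*Proof.* Use the coordinates of the wing containing $z$, and fix $0<s<-u_1(z)/u_2(z)$. Then $s<q$. Define
$$\alpha=u_1+qu_2,\qquad\alpha_s=u_1+su_2,\qquad\eta=-\alpha_s(z)/3>0,\qquad B=\frac{H(s|q)}{q-s}.$$
On $\mathbb S$ we have $\alpha\ge0$. If also $\alpha_s\le-\eta$, then $u_2\ge\eta$ and $u_1\le-\eta$, so $|y|\ge\eta$. At such states a diffusion step moves up and down with probabilities $1/2+O(h)$, moves horizontally with probability $O(h)$, and takes time $O(h^2)$.

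Fix a policy. Let $\nu$ be the first step at which ruin occurs, $\alpha_s>-\eta$, or $\lceil h^{-3/2}\rceil$ steps have been made. Choose $\delta\in(0,1/4)$ with $5\delta\le Bs$. Define a law $\mathbb Q$ up to $\nu$ by keeping the policy and changing the steps as follows.

- In a closing trade, replace $q$ by $s$. The relative entropy of the step is $H(s|q)$. The mean changes of $\alpha$ and $\alpha_s$ are $-(q-s)h$ and $0$.
- Leave the opposite trade unchanged. It lowers both $\alpha$ and $\alpha_s$ by at least $(1-q)h$.
- In a diffusion step, transfer probability $\delta$ from the upward move to the downward move. For small $h$ the relative entropy is at most $5\delta^2$, and both $\alpha$ and $\alpha_s$ decrease in mean by at least $s\delta h$.

Reflection only lowers $\alpha$ and $\alpha_s$. In every case the entropy of a step is at most $B/h$ times the mean decrease of $\alpha$. Since $\alpha\ge0$, the chain rule bounds the relative entropy of $\mathbb Q$ with respect to the original law $\mathbb P$ by $B\alpha(z_h)/h$.

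The mean decrease of $\alpha$ per step is at least a fixed multiple of $h$, so $\mathbb E^{\mathbb Q}\nu=O(1/h)$. The step limit is therefore reached with $\mathbb Q$-probability $O(h^{1/2})$. Also, $\alpha_s(Z_{n\wedge\nu})$ is a $\mathbb Q$-supermartingale with increments $O(h)$. Doob's inequality for its martingale part shows that it exceeds $-\eta$ with probability $O(h^2h^{-3/2})$.

Let $E$ be the event that ruin occurs at step $\nu$. We have shown that $\mathbb Q(E)\to1$ uniformly over policies. On $E$ we have $\tau^h=O(h^{1/2})$. The entropy inequality gives
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\frac{B\alpha(z_h)}h+\log2.$$
Thus the limit inferior in the statement is at least $-B\alpha(z)$. Finally, let $s\uparrow-u_1(z)/u_2(z)$. If $\alpha(z)>0$, then $B\alpha(z)\to I(z)$. If $\alpha(z)=0$, both quantities vanish. ∎

The next bound accounts for the utility lost in avoiding ruin.

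**PROPOSITION 4.2.** *There is a constant $A_1$ such that, for small $h$ and all $z\in\mathbb S^h_\ell$,*
$$V^h(z)\le F-e^{-A_1/h}\,\Phi^{1+x^+/h}(K_h).$$

*Proof.* The value $V^h$ is nonincreasing in the penalty, so it suffices to treat a finite penalty $K$, with constants independent of $K$. Choose $\rho\in(0,\mu]$ with $\rho^{-1}\ge2+2b/\sigma^2$, and put
$$A=\max\{1+1/\lambda,\ 1+2\beta/r,\ 2(r\ell+p+\beta)\}.$$
Let $n=\ell/h$. Define $E_{-n}=K$ and
$$E_k=E_{k-1}/A\quad(-n<k<0),\qquad E_k=\Phi(E_{k-1})/A\quad(k\ge0).$$
Then $E_{k-1}\ge AE_k$ for all $k>-n$. Set
$$\psi(kh,jh)=h\rho^{\,j+n}E_k.$$
On $\mathbb S^h_\ell$ we have $0\le\psi\le K$. The function $\psi$ is nonincreasing in each coordinate. Reflection can therefore only increase it, and may be ignored in the following lower estimates.

After a sale, the mean of $\psi$ is at least $\mu\rho^{-1}\psi\ge\psi$. After a purchase it is at least $\frac{\lambda}{1+\lambda}A\psi\ge\psi$. For diffusion steps we claim that
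$$\beta F-f(c)+\kappa L^c\psi-\beta\psi\ge0.\tag{10}$$
Since $|j|\le j^2$, the vertical part of $L^c\psi$ is at least
$$j^2\psi\,\big[(\rho^{-1}-2)\sigma^2/2-b\big]\ge0.$$
If $k<0$, the horizontal part is at least $r(A-1)\psi\ge2\beta\psi$, and (10) follows. If $k\ge0$, the horizontal part is at least $\rho^{j+n}[cE_{k-1}-(r\ell+p)E_k]$. The left side of (10) is then at least
$$\rho^{j+n}\big[f(p)-f(c)+\tfrac12cE_{k-1}-(r\ell+p+\beta)E_k\big].$$
For $c\le1$ the definition of $\Phi$ gives $f(p)-f(c)+\frac12cE\ge\frac12\Phi(E)$. For $1<c\le p$ the same bound follows from $\Phi(E)\le E$. The choice of $A$ now proves (10).

By (4), the accumulated reward plus the discounted value of $F-\psi$ is a supermartingale under every policy. At ruin, $F-\psi\ge-K$. Hence $V^h\le F-\psi$. By (8),
$$\psi(kh,jh)\ge h\rho^{2n}A^{-2n-1}\Phi^{1+k^+}(K),$$
which proves the result. ∎

**Other locally consistent chains.** Consider, for the next theorem only, arbitrary kernels on $h\mathbb Z^2$ with jumps of length at most $\zeta h$. They may depend on $h$ and on the state. We require the following.

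- The purchase and sale kernels have means that are positive multiples of $v_1$ and $v_2$.
- The diffusion kernel has mean $(rx-c,by)\Delta+o(\Delta)$ and covariance $\operatorname{diag}(0,\sigma^2y^2)\Delta+o(\Delta)$, uniformly in $(z,c)$ as $h\to0$. For each $h$, $\inf_{z,c}\Delta>0$.
- The ruin set contains all states outside $\mathbb S^o$.

These requirements are implied by the local consistency conditions of [1]. Define $V^h$ as before.

**THEOREM 4.3.** *Suppose that no nonzero vector of $\mathbb Z^2$ of length at most $\zeta$ is parallel to $v_2$, as is always the case for irrational $\mu$. If $\limsup h\log K_h>0$, there is a nonempty open subset of $\mathbb S^o$, independent of $\ell$ and $p$, such that $\liminf V^h(z_h)=-\infty$ whenever $z_h$ converges to one of its points.*

*Proof.* Work in the ball of radius $1/2$ about $z_0=(\mu-1,1)\in\partial\mathbb S$. There $w=x+(1-\mu)y$, and there is no reflection. By hypothesis, every nonzero move changes $w$ by an amount whose modulus lies in $[\epsilon_0h,2\zeta h]$, where $\epsilon_0>0$ depends only on $\zeta$ and $\mu$.

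Fix a state and an action. Let $P$ be the probability of moving and $P_-$ the probability of lowering $w$. For a diffusion step, the covariance condition gives $\sigma^2\Delta/8\le\zeta^2h^2P$. The mean change of $w$ is therefore $O(h^2P)$. For trades it is nonpositive. In all cases
$$\epsilon_0h(P-P_-)-2\zeta hP_-\le O(h^2P).$$
Hence $P_-\ge\epsilon_1P$ for small $h$, where $\epsilon_1=\epsilon_0/(2\epsilon_0+4\zeta)$.

Interpret discounting as killing with probability $1-e^{-\beta\Delta}$ at each diffusion step. For small $h$ this probability is at most $\min(P,1/2)$. Under any policy, a move or a killing eventually occurs. With probability at least $\epsilon_1/4$, the first such event is a move that lowers $w$, without killing.

If $z$ is close enough to $z_0$, then at most $\lceil w(z_h)/(\epsilon_0h)\rceil$ consecutive moves of this kind cause ruin without leaving the ball. Consequently
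$$V^h(z_h)\le F-K_h(\epsilon_1/4)^{1+w(z_h)/(\epsilon_0h)}.$$
The conclusion follows for all $z\in\mathbb S^o$ sufficiently close to $z_0$. ∎

## 5. Main convergence result

We return to the chain of section 3. Condition 3.1 is in force through Theorem 5.6, and $G$ is given by (9).

**The upper bound.** We apply compactness directly to the monotone controls, in the spirit of Cohen [2], so no time rescaling is needed.

**PROPOSITION 5.1.** *Let $\mathbb S^h_\ell\ni z_h\to z$. If $z\notin G$, then $V^h(z_h)\to-\infty$. If $z\in G$, then $\limsup V^h(z_h)\le V_G(z)$.*

*Proof.* Let $z\notin G$. Then either $I(z)<a$, or $0\le x<m$. In the first case, combine Proposition 4.1 with $V^h(z_h)\le F-K_h\inf\mathbb Ee^{-\beta\tau^h}$. In the second case put $K_h'=\Phi^{1+x_h^+/h}(K_h)$. Then
$$\liminf h\,d(K'_h)\ge m-x>0.$$
Since $d(K)=o(\log K)$, it follows that $h\log K_h'\to\infty$. Proposition 4.2 now gives $V^h(z_h)\to-\infty$.

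Next let $z\in G$. We may pass to a subsequence along which $V^h(z_h)$ tends to its limit superior, and we may assume that this limit is finite. Choose $h$-optimal policies.

If $\Gamma\subset\mathbb S_\ell\setminus G$ is compact, the first part shows that $V^h\to-\infty$ uniformly on the grid points of $\Gamma\cup\partial^h$. Dynamic programming at the first visit to this set shows that the probability of a visit by any fixed time $T$ tends to zero. Let $Z^h(t)$ be the last state with $t_n\le t$, frozen after ruin, and put $C^h=p$ after ruin. Then, in probability,
$$\tau^h\to\infty,\qquad\sup_{t\le T}\operatorname{dist}(Z^h(t),G)\to0.\tag{11}$$

Let $M^h$ be $h/(1+\lambda)$ times the number of purchases, $N^h$ be $h$ times the number of sales, and $R^h$ be the cumulative reflection. Then
$$Z^h=z_h+B^h+(0,S^h)+v_1M^h+v_2N^h-R^h+e^h,\tag{12}$$
where $B^h(t)=\int_0^{t\wedge\tau^h}(rX^h-C^h,bY^h)\,ds$ and $S^h$ is the martingale part of the vertical diffusion moves. The remainder $e^h$ contains the other martingale terms and an $O(h)$ error from rounding time.

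Add the two coordinates in (12), use $x+y\ge0$, and take expectations, stopping first after finitely many steps. This gives
$$\sup_h\mathbb E[\lambda M^h+\mu N^h+R^h_1+R^h_2](T)<\infty.$$
The expected number of trades by time $T$ is thus $O(1/h)$, and each has variance $O(h^2)$. The horizontal variance of a diffusion step is $O(h\Delta)$. Therefore $\mathbb E\sup_{t\le T}|e^h(t)|^2=O(h)$.

The martingale $S^h$ has jumps $O(h)$ and predictable variation $\int_0^{t\wedge\tau^h}\sigma^2(Y^h)^2ds+O(h)$. It is consequently tight, with continuous limits and bounded fourth moments on $[0,T]$. The processes $B^h$ and $\int_0^\cdot C^h\,ds$ are uniformly Lipschitz. The processes $M^h,N^h,R^h$ are tight as random measures on $[0,\infty)$ in the vague topology.

By Skorohod representation we may assume joint a.s. convergence along a subsequence. Denote the limits by $S,B,\int_0^\cdot C\,ds,M,N,R$, with right continuous versions, and define $Z$ by the limit of (12). Then $Z^h(t)\to Z(t)$ at all but countably many $t$. Bounded convergence gives $B(t)=\int_0^t(rX-C,bY)\,ds$. By (11) and right continuity, $Z(t)\in G$ for all $t$.

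Passing to the limit in the martingale identities, at times outside a countable set, shows that $S$ and $S^2-\int_0^\cdot\sigma^2Y^2ds$ are martingales in the filtration generated by the limit processes. By the martingale representation theorem [12, Theorem 3.4.2], $S=\int\sigma Y\,dW$ on an extension of the space. Thus $Z$ solves (1) with the additional term $-dR$. By linearity, the solution of (1) with the same $(C,M,N)$ dominates $Z$. It stays in $G$ by Lemma 3.2.

Finally, $C^h\to C$ weakly on each path. Since $f$ is concave, upper semicontinuous, and bounded above on $[0,p]$, the map $C\mapsto\int_0^\infty e^{-\beta t}f(C)\,dt$ is weakly upper semicontinuous. For small $h$, replacing the penalty by consumption at rate $p$ after ruin increases the reward. Fatou's lemma gives $\limsup V^h(z_h)\le J(C,M,N)\le V_G(z)$. ∎

**A safe policy.** For the reverse inequality we need a policy whose loss stays bounded despite the penalty. Assume $m<\infty$ and $\ell\ge m+2$. For $\epsilon\in(0,1]$ put $c_\epsilon=\min(1,r\epsilon/4)$. The following lemma is proved in the appendix.

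**LEMMA 5.2.** *With the minimum taken over grid points,*
$$\liminf_{h\to0}\ \min_{m+\epsilon\le x\le\ell}V^h(x,0)\ge f(c_\epsilon)/\beta.$$

**LEMMA 5.3.** *If $\mathbb S^h_\ell\ni z_h\to z$ and $z-\epsilon e_1\in G^o$, then $\liminf V^h(z_h)\ge f(c_\epsilon)/\beta$.*

*Proof.* Put $z_h'=z_h-\epsilon e_1$, which lies in $G$ for small $h$. If $z_h'\in\mathbb R^2_+$, then $x_h\ge m+\epsilon$. Sell until $y=0$. Sales never lower $x$, so Lemma 5.2 applies.

Otherwise we may assume that $z_h'$ lies in a fixed wing. Then $m=0$ and $a<\infty$. There is an $\eta>0$ such that $I(z_h')\ge a+\eta$ for small $h$. For $a>0$ this follows from homogeneity, because $(1-\delta)z'_h\in G$ for some fixed $\delta>0$. For $a=0$ it follows from (5) and $w(z-\epsilon e_1)>0$.

Make closing trades until $y=0$ or $w\le\epsilon$, and call the latter event failure. No time passes, and for small $h$ ruin cannot precede failure. Reflection can occur only after sales have brought $x$ to $\ell$. Failure is then impossible, so we may ignore reflection in bounding its probability.

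Let $(u_{1,n},u_{2,n})$ be the wing coordinates of $Z_n-\epsilon e_1$. The definition of $\Lambda$ shows that
$$\exp\{-[\vartheta u_{1,n}+\Lambda(\vartheta)u_{2,n}]/h\}$$
is a martingale. At failure $u_1+qu_2\le0$. Moreover, $u_2\ge0$ in the first wing and $u_1\le0$ in the second. In either case $0\le\Lambda(\vartheta)\le q\vartheta$ implies that the martingale is at least one at failure. The maximal inequality and (6) give
$$\mathbb P(\text{failure})\le e^{-I(z_h')/h}\le e^{-(a+\eta)/h}.$$
By (3), failure contributes $o(1)$ to the value. Otherwise the chain ends on the $x$-axis with $x>\epsilon$, and Lemma 5.2 applies. ∎

**The lower bound.** The next lemma provides room for a small reserve. Since $G$ need not be convex, it does not follow from concavity. Its proof is also in the appendix.

**LEMMA 5.4.** *For $z\in G^o$, $\liminf_{\epsilon\downarrow0}V_G(z-(2\epsilon,\epsilon))\ge V_G(z)$.*

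Adding a reserve is a familiar way to handle utilities unbounded below; see [4, 7]. Approximation by piecewise constant strategies is used in [1, 9].

**PROPOSITION 5.5.** *If $z\in G^o$ and $z_h\to z$, then*
$$\liminf_{\ell,p\to\infty}\ \liminf_{h\to0}V^h_{\ell,p}(z_h)\ge V_G(z).$$

*Proof.* Take $\epsilon\in(0,1]$ with $z^0=z-(2\epsilon,\epsilon)\in G$. Let $U$ keep the state $Z$, started at $z^0$, in $G$, with $J(U)>-\infty$. By Lemma 5.4 it suffices to prove the inequality with $J(U)$ on the right.

*Step 1.* Fix $\delta\in(0,\epsilon)$ and $L$ with $|z|<L<\ell$. Put
$$\mathcal O=(G^o+(\epsilon,\delta))\cap(-L,L)^2,\qquad c_*=c_{\epsilon/2},\qquad B=1+|f(c_*)|/\beta,\qquad\tilde f=f+\beta B.$$
Then $z\in\mathcal O$, and $\tilde f\ge0$ on $[c_*,\infty)$. The constant $B$ does not depend on $\delta,L,\ell$, or $p$.

Lemma 5.3 applies, with $\epsilon/2$ in place of $\epsilon$, at each point of the closure of $\mathcal O$. By compactness, for small $h$ we have $V^h+B\ge0$ at all grid points within $2h$ of $\mathcal O$. Define the nonnegative lower semicontinuous function
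$$\underline V(z')=B+\liminf_{h\to0,\ z''\to z'}V^h(z''),\qquad z'\in\mathcal O.$$

We claim that
$$\underline V(z')\ge\underline V(z'+tv_i)\quad\text{if }t\ge0\text{ and }z',z'+tv_i\in\mathcal O.\tag{13}$$
We also claim that, if $Z'$ solves (1) from $z'\in\mathcal O$ with no trading and constant consumption $c\in[c_*,p]$, then
$$\underline V(z')\ge\mathbb E\Big[1_{\{Z'[0,\theta]\subset\mathcal O\}}\Big(\int_0^\theta e^{-\beta t}\tilde f(c)\,dt+e^{-\beta\theta}\underline V(Z'(\theta))\Big)\Big].\tag{14}$$
For both claims, let the chain repeat the corresponding action, and stop it if it leaves $\mathcal O$. In (13) the chain follows the segment, by the law of large numbers, and the segment lies in $\mathcal O$ by Lemma 3.2. In (14) the uncontrolled, locally consistent chain converges weakly to $Z'$ [6, Theorem 7.4.1]. All terms in the dynamic programming inequality for $V^h+B$ are nonnegative, so Fatou's lemma proves both claims.

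*Step 2.* Fix $T$, and let $\theta\to0$ with $T/\theta$ an integer. Let $P(t)=\exp((b-\sigma^2/2)t+\sigma W(t))$ be the stock price. The number of shares held under $U$ is
$$\varphi(t)=Y(t)/P(t)=y^0+\int_{[0,t]}P^{-1}(dM-dN).$$
Define a control started at $z$ as follows. At each time $k\theta$, rebalance to $\varphi(k\theta)+\epsilon$ shares. On the first interval consume $c_*$. On each later interval consume the average of $\hat C=(C+c_*)\wedge p$ over the preceding interval. Denote the state and consumption by $Z^\theta$ and $C^\theta$.

Netting purchases against sales only saves cash. By uniform continuity of $e^{-rt}P(t)$, delaying trades changes their discounted proceeds by $o(1)$ on each path, uniformly on $[0,T]$. Delaying consumption lowers its discounted cost, and the interest on the reserve $2\epsilon$ pays for $c_*$. Therefore, uniformly for $k\theta\le t<(k+1)\theta$ and $t\le T$,
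$$Z^\theta(t)\ge Z(k\theta)+(2\epsilon,\epsilon P(k\theta))-o(1).$$
Also, $\sup_{t\le T}|Z^\theta(t)|$ is bounded by a finite random variable $\Xi$ that does not depend on $\theta\le1$, $\ell$, or $p$. Consider the event
$$E=\{\epsilon\min_{t\le T}P(t)>\delta,\ \Xi<L\}.$$
On $E$, the path $Z^\theta$ and its left limits stay in $\mathcal O$ up to $T$ for all small $\theta$. Jensen's inequality gives
$$\int_0^Te^{-\beta t}\tilde f(C^\theta)\,dt\ge e^{-2\beta\theta}\int_0^{T-\theta}e^{-\beta t}\tilde f(\hat C)\,dt.$$

*Step 3.* Apply (13) and (14) successively, conditioning at the times $k\theta$. Letting $\theta\to0$ and using Fatou's lemma yields
$$\underline V(z)\ge\mathbb E\Big[1_E\int_0^Te^{-\beta t}\tilde f\big((C+c_*)\wedge p\big)\,dt\Big].$$
Let $\ell,p\to\infty$, then $L\to\infty$ and $\delta\to0$, and then $T\to\infty$. By monotone convergence the right side tends to $\mathbb E\int_0^\infty e^{-\beta t}\tilde f(C+c_*)\,dt$, which is at least $B+J(U)$. ∎

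Propositions 5.1 and 5.5 together give the main result.

**THEOREM 5.6.** *Assume Conditions 2.1 and 3.1 and $K_h\to\infty$, and define $G$ by (9). Let $\mathbb S\cap h\mathbb Z^2\ni z_h\to z$.*

1. *If $z\notin G$, then $V^h_{\ell,p}(z_h)\to-\infty$ for all $p\ge1$ and all integers $\ell\ge2$ with $\ell>|z|$.*
2. *If $z\in G^o$, then*
$$\lim_{\ell,p\to\infty}\liminf_{h\to0}V^h_{\ell,p}(z_h)=\lim_{\ell,p\to\infty}\limsup_{h\to0}V^h_{\ell,p}(z_h)=V_G(z).\tag{15}$$

We say that the scheme *converges at $z$* if (15) holds, with $V(z)$ on the right, for all $z_h\to z$.

**COROLLARY 5.7.** *Assume Condition 2.1 and $K_h\to\infty$.*

1. *The scheme converges at every point of $\mathbb S^o$ if and only if $h\log K_h\to0$.*
2. *If $f(0)>-\infty$ and ruin is forbidden, then (15) holds on $(0,\infty)^2$ with $G=\mathbb R^2_+$.*

*Proof.* If $h\log K_h\to0$, then $a=m=0$ and $G=\mathbb S$. Otherwise Condition 3.1 holds along a subsequence with $a>0$. By (7), $G$ then omits points of $\mathbb S^o$, and $V>-\infty$ at these points. This proves part 1. In part 2, $K_h=\infty$ and $d$ is bounded, so $a=\infty$ and $m=0$. ∎

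## 6. Power and logarithmic utilities

One might hope that a large penalty harms only initial positions that already involve debt. This depends on whether leverage is desirable.

Let $f(c)=c^\gamma/\gamma$ with $\gamma<1$, where $\gamma=0$ stands for $f=\log$. Put
$$g(\pi)=r+\pi(b-r)-\tfrac12(1-\gamma)\sigma^2\pi^2,\qquad\pi_*=\frac{b-r}{(1-\gamma)\sigma^2},\qquad g_*=g(\pi_*).$$
We assume $\beta>\gamma g_*$, so that the frictionless problem has finite value.

For $\gamma>0$ the depth $d$ is bounded. For $\gamma<0$, $\Phi(K)$ is asymptotic to a multiple of $K^{|\gamma|/(1+|\gamma|)}$. For $\gamma=0$ and $K\ge1$, $\Phi(K)=1+\log K$. Hence
$$d(K)\sim\frac{\log\log K}{\log(1+1/|\gamma|)}\quad(\gamma<0),\qquad d(K)=\log^*K+O(1)\quad(\gamma=0),\tag{16}$$
where $\log^*K$ is the number of logarithms needed to bring $K$ to at most one.

**THEOREM 6.1.** *Assume $\beta>\gamma g_*$ and $K_h\to\infty$.*

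1. *Let $\pi_*<1$. If $\gamma>0$, the scheme always converges on $(0,\infty)^2$. If $\gamma<0$, it converges there if and only if $h\log\log K_h\to0$. If $\gamma=0$, it converges there if and only if $h\log^*K_h\to0$.*
2. *Let $\pi_*>1$, and let $\lambda,\mu$ be sufficiently small in terms of $r,b,\sigma,\beta,\gamma$. The scheme converges on $(0,\infty)^2$ if and only if $h\log K_h\to0$. Under Condition 3.1 with $a>0$ and $m=0$, we have $-\infty<V_G(z)<V(z)$ for all sufficiently small $z\in(0,\infty)^2$, and for all $z\in(0,\infty)^2$ if $a=\infty$.*

*Proof.* For part 1 we use the following known fact. If $0<\pi_*<1$ and $\beta>\gamma g_*$, there is an optimal control which, after an initial trade, keeps the state in a wedge contained in $\mathbb R^2_+$ [4, 20]; see also [8, 10]. Thus $V_{\mathbb R^2_+}=V$ on $(0,\infty)^2$.

Suppose $h\,d(K_h)\to0$. The penalty lies between $K_h\wedge h^{-1}$ and $K_h\vee\exp(h^{-2})$. By (16), these two penalties give $G=\mathbb S$ and $G=\mathbb R_+^2$. Monotonicity in the penalty proves convergence. If $h\,d(K_h)\not\to0$, some subsequence satisfies Condition 3.1 with $m>0$, and convergence fails where $x<m$. Part 1 now follows from (16).

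For part 2, define
$$\Psi(u;g)=\Big(\frac{\beta-\gamma g}{1-\gamma}\Big)^{\gamma-1}\frac{u^\gamma}\gamma\quad(\gamma\ne0),\qquad\Psi(u;g)=\frac{\log(\beta u)}\beta+\frac{g-\beta}{\beta^2}\quad(\gamma=0).$$
This function increases strictly in $g\in[r,g_*]$ and solves
$$\beta\Psi=\sup_c\{f(c)-c\Psi'\}+gu\Psi'.$$
Merton's frictionless value [17] is $\Psi(\cdot;g_*)$. The frictionless value without borrowing is $\Psi(\cdot;g(1))$; compare [3].

*An upper bound for $V_G$.* Assume $a>0$ and $m=0$. Trades only lower the total wealth $u=x+y\ge w(z)$. By (7), a point of $G$ with $0<u<u_a=a/A_0$ has stock proportion $\pi=y/u\in[0,1]$, and hence $g(\pi)\le g(1)$. Choose $n\in(\gamma^+,1)$ so close to $\gamma^+$ that
$$n\big[r+\pi(b-r)-\tfrac12(1-n)\sigma^2\pi^2\big]\le\beta,\qquad0\le\pi\le1.$$
Let $A=u_a^{-n}[\Psi(u_a;g_*)-\Psi(u_a;g(1))]$, with $A=0$ if $a=\infty$.

Given a control that stays in $G$, replace $(Z,C)$ by $(Z+\epsilon e_1,C+r\epsilon)$. This preserves the constraint, does not lower the reward, and bounds wealth and consumption away from zero. Apply Itô's formula to $\Psi(u;g(1))+Au^n$ until wealth first reaches $u_a$, and to $\Psi(u;g_*)$ afterwards. Wealth has no upward jumps, so the two expressions agree at that time. Their discounted value plus the accumulated reward is a local supermartingale that is bounded below. Fatou's lemma and the limit $\epsilon\to0$ give
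$$V_G(z)\le\Psi(x+y;g(1))+A(x+y)^n,\qquad z\in(0,\infty)^2,\ x+y<u_a.\tag{17}$$

*A lower bound for $V$.* Take Merton's optimal policy for initial wealth $1-2\epsilon$, with continuous share process $\varphi$ and consumption $C$. Starting with one unit of cash, hold $\varphi(\theta\lfloor t/\theta\rfloor)$ shares and consume $C+r\epsilon$ on $[0,T]$. As $\theta\to0$, the trading gains converge uniformly in probability. For fixed $\theta$, all costs, including the cost of liquidation, vanish as $\lambda,\mu\to0$. Thus $w(Z)>\epsilon$ on $[0,T]$ with probability as close to one as we wish.

Liquidate at time $T$, or earlier if $w$ reaches $\epsilon$ or the next trade would take it below $\epsilon$. Consume $r\epsilon$ thereafter. The reward rate is always at least $f(r\epsilon)$. Letting $T\to\infty$ and then $\epsilon\to0$ shows that
$$\liminf_{\lambda,\mu\to0}V(1,0)\ge\Psi(1;g_*).$$
Fix $g_0\in(g(1),g_*)$. On the quadrant, $V(z)\ge V((1-\mu)(x+y),0)$. By scaling, $V(z)\ge\Psi(x+y;g_0)$ there when the costs are small.

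The difference $\Psi(u;g_0)-\Psi(u;g(1))$ is a positive multiple of $u^\gamma$, and $n>\gamma$. Together with (17) this gives the asserted strict inequalities $V_G<V$. Liquidation shows that $V_G>-\infty$. If $h\log K_h\not\to0$, pass to a subsequence satisfying Condition 3.1 with $a>0$. Convergence fails by the strict inequality if $m=0$, and by Theorem 5.6 if $m>0$. The converse is Corollary 5.7. ∎

**An example.** Take $r=0.07$, $b=0.12$, $\beta=0.10$, and $f(c)=2\sqrt c$, as in [1, section 7], but halve the volatility to $\sigma=0.2$. Then $\pi_*=2.5$, $g_*=0.1325$, and $g(1)=0.11$, so
$$\Psi(u;g(1))=\Psi(3u/4;g_*).$$
If the chain is required to stay solvent, (17) shows that its limit on $(0,\infty)^2$ is at most the frictionless value of three quarters of the initial wealth. The true value approaches the frictionless value of the entire wealth as the costs tend to zero. Refining the grid and enlarging the truncations do not remove this error.

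## 7. Appendix

*Proof of Lemma 5.2.* Let $\delta=\epsilon/8$. We first show that $V^h(x,0)$ is bounded below on $[m+3\delta,\ell]$, uniformly for small $h$. If $f(0)>-\infty$, it suffices to consume nothing, since the chain then never moves left.

Suppose $f(0)=-\infty$. Since $m<\infty$, $K_h$ is finite for small $h$. Put
$$D_k=h^{-1}\big[V^h((k+1)h,0)-V^h(kh,0)\big].$$
For $\delta\le kh<\ell$ and $c\in(0,1]$, (3) and (4) give
$$rkh\,D_k\le2(\beta F-f(c))+cD_{k-1}^+.$$
Minimizing over $c$, we obtain
$$r\delta D_k^+\le2(\beta F-f(1))+2\Phi(D^+_{k-1}).$$
Let $A=1+4/(r\delta)$, and choose $B$ with $B\delta>(m+1)\log A$. Choose $E_*>0$ so large that $\Phi(E_*)\ge\beta F-f(1)$ and $A\Phi(E)\le e^{-B}E$ for $E\ge E_*$. The numbers $E_k=D_k\vee E_*$ satisfy
$$E_k\le E_*\vee A\Phi(E_{k-1})\le E_*\vee e^{-B}E_{k-1}.\tag{18}$$
In particular, once they equal $E_*$ they remain there.

At $k_0=\lceil\delta/h\rceil$, (3) gives $E_{k_0}\le2K_h/h$ for small $h$. Put $k_1=k_0+d(K_h)+\lceil\delta/h\rceil$, so that $k_1h\to m+2\delta$. Suppose that $E_{k_1}>E_*$. Use the first inequality in (18), together with (8), for $d(K_h)$ steps, and the second for the remaining steps. This yields
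$$E_{k_1}\le e^{-B\delta/h}A^{d(K_h)}\,\frac{2K_*}h.$$
The right side tends to zero, which is a contradiction for small $h$. Hence $D_k\le E_*$ for $k_1\le k<\ell/h$.

At $(\ell,0)$, reflection cancels the move to the right. Thus (4) with $c=1$ gives $\beta V^h(\ell,0)\ge f(1)-E_*$. Summing the differences, we get
$$V^h(x,0)\ge(f(1)-E_*)/\beta-\ell E_*,\qquad m+3\delta\le x\le\ell.$$
This proves the uniform bound.

Now start on the axis at $x\ge m+\epsilon$, and consume $c_\epsilon$ without trading until $x<m+\epsilon/2$. On $[m+\epsilon/2,\ell)$ a move right is at least twice as likely as a move left. By the gambler's ruin formula, an excursion below $m+\epsilon$ reaches the stopping level with probability $O(2^{-\epsilon/(2h)})$. Each step takes time at least $h/(r\ell+p)$, so there are $O(1/h)$ excursions before any fixed time $T$. The probability of stopping before $T$ therefore tends to zero. At the stopping state $V^h$ is bounded below, by the first part of the proof. Apply dynamic programming, and let $h\to0$ and then $T\to\infty$. ∎

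*Proof of Lemma 5.4.* Fix a control $U$ that keeps the state started at $z$ in $G$, with $J(U)>-\infty$. Choose a closed ball about $z$, contained in $G^o$, on which $w\ge3w(z)/4$. Put $c_0=rw(z)/2$. From any point of the ball, liquidating and then consuming $c_0$ forever keeps the state in $G$, by Lemma 3.2.

Start at $z-(2\epsilon,\epsilon)$ and consume $c_0$. If $y=0$, buy $\epsilon$ of stock, which leads to $(x-(3+\lambda)\epsilon,0)$. Interest then brings the state to $z$ in time $O(\epsilon)$.

If $y\ne0$, do not trade until $Y$ reaches $y+\epsilon^{1/3}$, the state reaches the boundary of the ball, or time $\sqrt\epsilon$ has passed. Brownian fluctuations over this period have order $\epsilon^{1/4}$, so the first alternative occurs with probability tending to one. In that case sell $\epsilon^{1/3}$ of stock. The resulting state is $(x',y)$, where
$$x'\ge x-O(\sqrt\epsilon)+(1-\mu)\epsilon^{1/3}\ge x$$
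for small $\epsilon$. In the other two cases liquidate and consume $c_0$ forever.

Thus, on an event $E$ whose probability tends to one, a state dominating $z$ is reached at a time $\nu=O(\sqrt\epsilon)$. From then on, follow a copy of $U$, with its Brownian motion, independent of the past. The state remains in $G$ by Lemma 3.2, and the reward is
$$f(c_0)/\beta+\mathbb E[e^{-\beta\nu}1_E]\,\big(J(U)-f(c_0)/\beta\big).$$
This tends to $J(U)$ as $\epsilon\to0$. Taking the supremum over $U$ completes the proof. ∎
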